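\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}

\title{What a classical-quantum polar code reveals about its channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polar code for a classical-quantum (cq) channel is specified by a set of good indices. Wilde, Landon-Cardinal, and Hayden observed that this set contains the good indices of every classical channel obtained by measuring the output. We ask when another channel, classical or not, has the \emph{same} good indices up to a vanishing fraction. All channels here have binary inputs and finite-dimensional outputs. We show that if the two output states do not commute, then the code differs from that of every classical channel on a fraction of indices that is bounded away from zero. Moreover, among channels of the same output dimension, the good indices determine the two states up to a unitary or antiunitary map and an exchange of inputs. This holds for every pair of distinct qubit states and for almost every pair in each higher dimension. For binary phase-shift keying on the pure-loss channel, the polar code of a classical channel can be contained in the cq code only if its rate is at most that of the Helstrom receiver at twice the photon number. The proofs recover spectral data from the asymptotics of the first and last synthesized channels.
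\end{abstract}

\section{Introduction}

Ar{\i}kan's polar codes \cite{A09} use the same encoding circuit for every channel. The channel enters the code only through a list of the input positions that are reliable enough to carry data. Wilde and Guha \cite{WG13} showed that this remains so for a channel $W:x\to\rho_x$ with a binary input and a quantum output. At blocklength $N$, the list $\G_N(W)$ of good indices has about $N\cdot I(W)$ entries, where $I(W)$ is the symmetric Holevo information.

Wilde, Landon-Cardinal, and Hayden \cite{WLH13} found classical polar codes inside this code. If $V$ is the classical channel obtained by measuring the output of $W$, then
\begin{equation}\label{eq:inclusion}
\G_N(V)\subseteq\G_N(W).
\end{equation}
They used the inclusion to decode the bits in $\G_N(V)$ with coherent product measurements. When $\rho_0$ and $\rho_1$ do not commute, every measurement loses information, so the inclusion is strict.

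Still, $\G_N(W)$ is only a set of integers, and it might be the good set of a classical channel that does not arise from a measurement. Such channels can satisfy (\ref{eq:inclusion}), up to $o(N)$ indices, at rates above the accessible information (Section~\ref{sec:bosonic}). If one of them gave equality, then the classical design algorithm of Tal and Vardy \cite{TV13} would construct the cq code, a task raised in Ref.~\cite{RW14}. This leads to the question studied here. Can one tell from the good indices that the channel is quantum, and can one tell which channel it is?

Earlier work compares the good sets of given channels. Hassani, Korada, and Urbanke \cite{HKU09} showed, by evaluating finitely many synthesized channels, that an erasure channel and a binary symmetric channel of equal capacity can have different polar codes. Sutter and Renes \cite{SR14} derived inclusions from the less noisy order. Renes, Sutter, and Hassani \cite{RSH16} gave sufficient conditions for an inclusion and for its failure, with cq channels as a tool. As far as we know, the question of when two codes coincide has not been treated. A related line of work asks which families of divergences determine a pair of states \cite{GLW24}.

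To state our results, we define
\begin{equation}
\dist(W,V)\equiv\liminf_{N\to\infty}\frac1N\,\bigl|\G_N(W)\,\triangle\,\G_N(V)\bigr| ,
\end{equation}
where $\triangle$ is the symmetric difference. We call $V$ \emph{congruent} to $W$ if a single unitary or antiunitary map takes the outputs of $W$ to those of $V$, possibly after exchanging the two inputs. Congruent channels have identical good sets. Our main result is a converse.

\begin{theorem}\label{thm:main}
Let $W$ and $V$ be binary-input cq channels with finite-dimensional outputs, and suppose that $\dist(W,V)=0$.
\begin{enumerate}
\item[(i)] If the outputs of $W$ commute, then so do those of $V$, and the magnitude of the log-likelihood ratio has the same distribution for both channels under a uniform input.
\item[(ii)] If the outputs of $W$ are distinct, non-orthogonal pure states $\psi_0,\psi_1$, then up to an isometry the outputs of $V$ are $\psi_0\otimes\omega$ and $\psi_1\otimes\omega$ for some state $\omega$.
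\item[(iii)] If both channels have qubit outputs and the outputs of $W$ are distinct, then $V$ is congruent to $W$.
\item[(iv)] If both channels have outputs on $\mathbb{C}^d$ with $d\ge3$, and the pair of outputs of $W$ lies outside a fixed set of Lebesgue measure zero, then $V$ is congruent to $W$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) allow $V$ to have any finite output dimension, and part (iv) does not require $V$ to be generic. Thus a list of indices generically determines the eigenvalues of both states and the relative position of their eigenbases, including the complex phases.

We also prove two results that hold in every dimension without any genericity assumption. The first settles the question about (\ref{eq:inclusion}).

\begin{theorem}\label{thm:classical}
Let $W$ have noncommuting outputs $\rho_0,\rho_1$ in finite dimension. There is an $\varepsilon(W)>0$ such that $\dist(W,V)\ge\varepsilon(W)$ for every classical channel $V$, whatever the size of its finite output alphabet. If such a $V$ satisfies $|\G_N(V)\setminus\G_N(W)|=o(N)$, then
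\begin{equation}\label{eq:subcode}
I(V)\le\min\left\{I(W)-\varepsilon(W),\ 1-h_2\!\left(\frac{1-\sqrt{1-Q^2}}{2}\right)\right\},
\end{equation}
where $Q=\Tr\sqrt{\rho_0}\sqrt{\rho_1}$ and $h_2$ is the binary entropy.
\end{theorem}

\begin{theorem}\label{thm:petz}
Two binary-input cq channels with finite-dimensional outputs and with $\dist(W,V)=0$ have the same value of $\Tr\rho_0^{z}\rho_1^{1-z}+\Tr\rho_0^{1-z}\rho_1^{z}$ for every $0<z<1$.
\end{theorem}

The proofs use only the first and the last synthesized channel at each blocklength. Ref.~\cite{WLH13} singles out these two because their tests have a tensor-product form. We show that their Holevo informations are governed by random walks whose steps are logarithms of eigenvalue ratios. The main technical step is to recover the step distribution of such a walk from data available only at times $2,4,8,\ldots$.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:modular} contains the analytic tools. In Section~\ref{sec:polar} we recall cq polar codes and then prove Theorems~\ref{thm:classical} and~\ref{thm:petz} and parts (i) and (iv) of Theorem~\ref{thm:main}. Section~\ref{sec:bosonic} treats pure states and the pure-loss bosonic channel, and Section~\ref{sec:qubit} treats qubits. We end with the cases that remain open.

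\section{Preliminaries}\label{sec:prelim}

Throughout, a channel $W:x\to\rho_x$ has input $x\in\{0,1\}$ and finite-dimensional output. We write
\begin{equation}
\rho\equiv(\rho_0+\rho_1)/2,\qquad \Delta\equiv(\rho_0-\rho_1)/2,
\end{equation}
so that $-\rho\le\Delta\le\rho$. We work on the support of $\rho$ whenever an inverse appears. The nonzero eigenvalues of $\rho$ are $g_i$, and $\Delta_{ij}$ are the entries of $\Delta$ in a corresponding eigenbasis. With $H$ the von Neumann entropy in bits, put
\begin{gather}
I(W)\equiv H(\rho)-\tfrac12\left[H(\rho_0)+H(\rho_1)\right],\\
F(W)\equiv\|\sqrt{\rho_0}\sqrt{\rho_1}\|_1,\qquad
Q(W)\equiv\Tr\sqrt{\rho_0}\sqrt{\rho_1}.
\end{gather}
We also use the spectral decompositions $\rho_0=\sum_ia_i|e_i\rangle\langle e_i|$ and $\rho_1=\sum_jb_j|f_j\rangle\langle f_j|$, in which only positive eigenvalues are listed, and the overlaps $U_{ij}\equiv\langle e_i|f_j\rangle$.

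A channel is \emph{classical} if its outputs commute. In a common eigenbasis, its \emph{bias} is the random variable $D$ that equals $\Delta_{ii}/g_i$ with probability $g_i$. The log-likelihood ratio is $\ln\frac{1+D}{1-D}$. We have $Q(W)=\E\sqrt{1-D^2}$, and the Taylor series of $h_2$ gives the standard expansion
\begin{equation}\label{eq:series}
I(W)=1-\E\,h_2\!\left(\frac{1-|D|}2\right)=\frac1{\ln2}\sum_{j\ge1}\frac{\E D^{2j}}{2j(2j-1)}.
\end{equation}

The \emph{dual channel} $W^\perp$ \cite{RW14,RSH16,R18} will be taken in the form $x\to\rho^\perp+(-1)^x\Delta^\perp$, where
\begin{equation}\label{eq:dual}
\rho^\perp\equiv\frac12\begin{pmatrix}\rho_0&0\\0&\rho_1\end{pmatrix},\qquad
\Delta^\perp\equiv\frac12\begin{pmatrix}0&\sqrt{\rho_0}\sqrt{\rho_1}\\ \sqrt{\rho_1}\sqrt{\rho_0}&0\end{pmatrix}.
\end{equation}
Its outputs are states, since they equal $\frac12T^\dagger T$ for the block row $T=(\sqrt{\rho_0},\ \pm\sqrt{\rho_1})$.

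We need two facts from matrix analysis. The first is Frenkel's formula \cite{F23} for the relative entropy of two states, in the form given in Corollary~2.3 of Ref.~\cite{HT24}:
\begin{equation}\label{eq:frenkel}
\Tr\sigma(\ln\sigma-\ln\tau)=\int_1^\infty\left[\frac1s\Tr(\sigma-s\tau)_++\frac1{s^2}\Tr(\tau-s\sigma)_+\right]ds .
\end{equation}
Here $A_+$ is the positive part of $A$. The second is the Araki--Lieb--Thirring inequality \cite{Ar90}: $\Tr(BAB)^q\le\Tr B^qA^qB^q$ for $A,B\ge0$ and $q\ge1$.

\section{The Modular Spectrum}\label{sec:modular}

We define the \emph{modular spectrum} of $W$ to be the finite symmetric measure
\begin{equation}
\mu_W\equiv\sum_{i,j}\frac{|\Delta_{ij}|^2}{\sqrt{g_ig_j}}\ \delta_{\ln(g_i/g_j)}
\end{equation}
on the real line, where $\delta_x$ is the unit mass at $x$. It has no mass away from zero exactly when $\Delta$ commutes with $\rho$, that is, when $W$ is classical. We also set
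\begin{equation}
\kappa(W)\equiv\Tr\bigl[(\rho^{-1/4}\Delta\rho^{-1/4})^2\bigr],\qquad
\lambda(W)\equiv\Tr\bigl[(\rho^{-3/8}\Delta\rho^{-3/8})^4\bigr].
\end{equation}
The total mass of $\mu_W$ is $\kappa(W)$. Substituting (\ref{eq:dual}) gives
\begin{gather}
\mu_{W^\perp}=\frac12\sum_{i,j}\sqrt{a_ib_j}\,|U_{ij}|^2\left(\delta_{\ln(a_i/b_j)}+\delta_{\ln(b_j/a_i)}\right),\label{eq:dualspectrum}\\
\kappa(W^\perp)=Q(W),\qquad\lambda(W^\perp)=\Tr\bigl[(\rho_0^{1/4}\rho_1^{1/4})^2\bigr].\label{eq:dualconstants}
\end{gather}
The measure (\ref{eq:dualspectrum}) is a symmetrized form of the distributions of Nussbaum and Szko{\l}a \cite{NS09}.

\begin{lemma}\label{lem:gap}
If $\rho_0\ne\rho_1$ have the same support, then $\lambda(W)<\kappa(W)$. If $\rho_0$ and $\rho_1$ do not commute, then $\lambda(W^\perp)<\kappa(W^\perp)$.
\end{lemma}

\begin{proof}
In the first case, $A\equiv\rho^{-1/2}\Delta\rho^{-1/2}$ has operator norm less than one. With $K\equiv\rho^{1/4}A\rho^{1/4}$, we have $\lambda(W)=\Tr KAKA\le\|A\|^2\Tr K^2<\kappa(W)$. In the second case, (\ref{eq:dualconstants}) shows that
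\[
\kappa(W^\perp)-\lambda(W^\perp)=\tfrac12\bigl\|[\rho_0^{1/4},\rho_1^{1/4}]\bigr\|_2^2>0.\qedhere
\]
\end{proof}

The next lemma compares the Holevo information with its quadratic approximation, the Kubo--Mori form
\begin{equation}
B(W)\equiv\sum_{i,j}|\Delta_{ij}|^2\,\frac{\ln g_i-\ln g_j}{g_i-g_j}=\int\frac{x/2}{\sinh(x/2)}\,d\mu_W(x).
\end{equation}
Quotients of the form $0/0$ are understood as limits. It matters below that the error term is multiplicative under tensor products and has no dimension factor.

\begin{lemma}\label{lem:quadratic}
Every channel satisfies $B(W)/(2\ln2)\le I(W)\le B(W)$ and
\begin{equation}\label{eq:remainder}
0\le I(W)\ln2-\tfrac12B(W)\le6\sqrt{\kappa(W)\lambda(W)} .
\end{equation}
\end{lemma}

\begin{proof}
For $y\ge0$ let $\Theta(y)\equiv\Tr(\Delta-y\rho)_++\Tr(-\Delta-y\rho)_+$. This function is convex and vanishes for $y\ge1$. Hence $\Theta(y)/(1-y)$ is nonincreasing on $[0,1)$.

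For $0<t\le1$, substitute $y=s-1$ in the first term of (\ref{eq:frenkel}) and $y=1-1/s$ in the second. The relative entropy of $\rho\pm t\Delta$ with respect to $\rho$ becomes
\[
\int_0^1\left[\frac{\Tr(\pm t\Delta-y\rho)_+}{1+y}+\frac{\Tr(\mp t\Delta-y\rho)_+}{1-y}\right]dy .
\]
Averaging over the sign and rescaling $y$ shows that the Holevo information of the pair $\rho\pm t\Delta$, in nats, is $t^2\int_0^1\Theta(y)/(1-t^2y^2)\,dy$. By the usual formula for the second derivative of the entropy, it is also $t^2B(W)/2+o(t^2)$. Therefore
\begin{equation}\label{eq:twointegrals}
\tfrac12B(W)=\int_0^1\Theta(y)\,dy,\qquad I(W)\ln2=\int_0^1\frac{\Theta(y)}{1-y^2}\,dy .
\end{equation}
This proves both lower bounds. Now apply Chebyshev's integral inequality to the nonincreasing function $\Theta(y)/(1-y)$ and the increasing function $1/(1-y^2)$, with probability density $2(1-y)$. It gives $2I(W)\ln2\le B(W)\cdot2\ln2$.

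For the upper bound in (\ref{eq:remainder}), fix a sign and let $P$ project onto the positive part of $\pm\Delta-y\rho$. Put $u=\pm\Tr P\Delta$ and $v=\Tr P\rho$, so that $u\ge yv$. If $1/p+1/q=1$, then the H\"older and Araki--Lieb--Thirring inequalities give
\[
u\le\bigl\|\rho^{\frac1{2q}}P\rho^{\frac1{2q}}\bigr\|_q\,\bigl\|\rho^{-\frac1{2q}}\Delta\rho^{-\frac1{2q}}\bigr\|_p\le v^{1/q}\,\bigl\|\rho^{-\frac1{2q}}\Delta\rho^{-\frac1{2q}}\bigr\|_p .
\]
The cases $p=2$ and $p=4$ read $u^2\le\kappa v$ and $u^4\le\lambda v^3$. Thus $u^3\le\sqrt{\kappa\lambda}\,v^2\le\sqrt{\kappa\lambda}\,u^2/y^2$, and so $\Theta(y)\le2\sqrt{\kappa\lambda}/y^2$.

By (\ref{eq:twointegrals}), we must bound the integral of $\Theta(y)y^2/(1-y^2)$. On $[0,\frac12]$ the integrand is at most $\frac83\sqrt{\kappa\lambda}$. On $[\frac12,1)$ we have $\Theta(y)/(1-y)\le2\Theta(\frac12)\le16\sqrt{\kappa\lambda}$ and $y^2/(1+y)\le\frac12$. The integral is therefore at most $(\frac43+4)\sqrt{\kappa\lambda}$.
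\end{proof}

The kernel in $B(W)$ has the Fourier representation
\begin{equation}\label{eq:fourier}
\frac{x/2}{\sinh(x/2)}=\int_{\mathbb R}w(t)e^{\ii tx}\,dt,\qquad w(t)\equiv\frac{\pi}{2\cosh^2(\pi t)} .
\end{equation}
For a symmetric real random variable $X$, we accordingly define
\begin{equation}
J_n(X)\equiv\int_{\mathbb R}w(t)\,(\E\cos tX)^n\,dt .
\end{equation}
This is the mean of the kernel after $n$ steps of a random walk with step $X$. The next lemma says that the decay of $J_n(X)$ along powers of two determines the walk.

\begin{lemma}\label{lem:walk}
Let $X$ and $\tilde X$ be symmetric real random variables with finite supports, neither of which is identically zero.
\begin{enumerate}
\item[(a)] For even $n\ge2$, the quantity $\sqrt n\,J_n(X)$ lies between two positive constants depending on $X$.
\item[(b)] Suppose that for every $R$ we have $J_n(X)-J_n(\tilde X)=O(n^{-R})$ as $n\to\infty$ through powers of two. Then $X$ and $\tilde X$ have the same distribution.
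\end{enumerate}
\end{lemma}

\begin{proof}
Write
\[
\psi(t)\equiv(\E\cos tX)^2=p_0+\sum_{j\ge1}p_j\cos\omega_jt .
\]
The sum is finite and nonempty, all $p_j$ and $\omega_j$ are positive, and $0\le\psi\le\psi(0)=1$. We have $J_{2m}(X)=\int w\psi^m$.

Put $L=2\pi/\omega_1$, and let $\alpha$ be the vector with entries $\omega_j/\omega_1$. In this proof, $\|v\|$ is the distance from $v$ to the nearest integer vector in the maximum norm. There are constants $c,C>0$ such that, for $\ell\in\mathbb Z$ and $|s|\le L/2$,
\begin{equation}\label{eq:bumps}
1-\psi(\ell L+s)\ge c\left(s^2+\|\ell\alpha\|^2\right),\qquad|\psi(\ell L+s)-\psi(s)|\le C\|\ell\alpha\| .
\end{equation}
The second inequality holds because the cosine is Lipschitz and periodic. For the first, $1-\psi(\ell L+s)$ is at least a constant times $\|(\ell+s/L)\alpha\|^2$. This distance is at least $|s|/L$ because $\alpha_1=1$, and it differs from $\|\ell\alpha\|$ by $O(|s|)$.

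The upper bound in (a) follows from (\ref{eq:bumps}) and the exponential decay of $w$. The lower bound follows from $\psi(t)\ge1-Ct^2$.

We prove (b) in four steps, marking the objects built from $\tilde X$ with a tilde. The first two steps deal with the possibility that $\alpha$ is irrational but has extremely good rational approximations. Fix an integer $R\ge0$, on which implied constants may depend.

\emph{Step 1: choosing scales.} Call $m$ \emph{regular} for $X$ if there is no integer $\ell$ with
\begin{equation}\label{eq:irregular}
1\le\ell\le(\ln m)^2\qquad\text{and}\qquad m^{-R-3}<\|\ell\alpha\|<m^{-1/3}.
\end{equation}
We claim that infinitely many powers of two are regular for both $X$ and $\tilde X$. If $m$ is not regular for $X$, then some rational vector with denominator at most $(\ln m)^2$ has distance from $\alpha$ strictly between $m^{-R-4}$ and $m^{-1/3}$.

Let $A=3(R+4)$. Suppose that $m$ and $m'$ are both not regular, where $m'\in\{m^A,m^{A^2}\}$. Since $(m')^{-1/3}\le m^{-R-4}$, the two rational vectors have different distances from $\alpha$, so they are distinct. The bounds on their denominators show that they are at least $(A^2\ln m)^{-4}$ apart. But both are within $m^{-1/3}$ of $\alpha$, which is a contradiction for large $m$. Thus, for large $m$, at most one of $m,m^A,m^{A^2}$ fails to be regular for $X$. The same holds for $\tilde X$, and the claim follows.

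\emph{Step 2: periodizing the weight.} For $T\in[L,\infty)$ put $w_T(t)\equiv\sum_{k\in\mathbb Z}w(t+kT)$, and put $w_\infty\equiv w$. Let $m$ be large and regular. Call an integer $\ell$ \emph{resonant} if $|\ell|\le(\ln m)^2$ and $\|\ell\alpha\|\le m^{-R-3}$. Let $q$ be the least positive resonant integer, or $q=\infty$ if there is none, and set $T_m=qL$.

If $q<\infty$, the resonant integers are exactly the multiples of $q$ of absolute value at most $(\ln m)^2$. To see this, let $\ell$ be such a multiple, or the remainder of a resonant integer modulo $q$. The triangle inequality gives $\|\ell\alpha\|=O((\ln m)^2m^{-R-3})$, which is less than $m^{-1/3}$. By regularity $\ell$ is resonant, and in the second case it is therefore zero.

Now let $m\le m'\le2^Rm$, and split $\int w\psi^{m'}$ into the intervals $\ell L+[-L/2,L/2]$. The intervals with $|\ell|>(\ln m)^2$ have total weight $O(e^{-c(\ln m)^2})$. By regularity and (\ref{eq:bumps}), the other nonresonant intervals contribute $O(e^{-cm^{1/3}})$. On the resonant intervals, (\ref{eq:bumps}) allows us to replace $\psi(\ell L+s)^{m'}$ by $\psi(s)^{m'}$ with error $O(m^{-R-2})$. Hence
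\begin{equation}\label{eq:periodized}
J_{2m'}(X)=\int_{-L/2}^{L/2}w_{T_m}(s)\,\psi(s)^{m'}\,ds+O(m^{-R-2}).
\end{equation}
As $m\to\infty$, the period $T_m$ tends to a limit $T\in[L,\infty]$ that does not depend on $R$. If $\alpha$ is rational, then $T/L$ is its least common denominator. Otherwise $T=\infty$.

\emph{Step 3: matching expansions.} Near zero there is an odd analytic function $\tau$ with real Taylor coefficients such that $\tau'(0)>0$ and $\psi(\tau(u))=e^{-u^2}$. For $S\in[L,\infty]$ write
\[
w_S(\tau(u))\,\tau'(u)=\sum_{r\ge0}\gamma_r(S)\,u^{2r}.
\]
The functions $w_S$ are holomorphic and uniformly bounded on a fixed disk about zero, and they converge there to $w$ as $S\to\infty$. So $\gamma_r$ is continuous on $[L,\infty]$, and the Taylor remainders are uniform in $S$. By (\ref{eq:bumps}), the part of the integral in (\ref{eq:periodized}) outside a fixed neighborhood of zero is exponentially small. Laplace's method therefore gives, for $j=0,\ldots,R$,
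\[
J_{2^{j+1}m}(X)=\sum_{r=0}^R\Gamma(r+\tfrac12)\,\gamma_r(T_m)\,(2^jm)^{-r-1/2}+O(m^{-R-3/2}).
\]
Take $m$ to be a power of two that is regular for both variables, and subtract the same formula for $\tilde X$. The matrix $(2^{-j(r+1/2)})_{0\le j,r\le R}$ is an invertible Vandermonde matrix. It follows that $\gamma_R(T_m)-\tilde\gamma_R(\tilde T_m)=O(1/m)$, and so $\gamma_R(T)=\tilde\gamma_R(\tilde T)$.

Since $R$ was arbitrary, the two power series agree. With $Y\equiv\tilde\tau\circ\tau^{-1}$, we conclude that for complex $t$ near zero
\begin{equation}\label{eq:germ}
\psi(t)=\tilde\psi(Y(t)),\qquad w_T(t)=w_{\tilde T}(Y(t))\,Y'(t).
\end{equation}

\emph{Step 4: matching poles.} For $y>0$, the function $\Psi(y)\equiv\psi(\ii y)=(\E e^{yX})^2$ has positive derivative and increases from $1$ to $\infty$. Thus $f\equiv\tilde\Psi^{-1}\circ\Psi$ is a real-analytic bijection of $(0,\infty)$ with $f'>0$. The function $Y$ is odd, has real Taylor coefficients, and satisfies $Y'(0)>0$. The first identity in (\ref{eq:germ}) therefore gives $Y(\ii y)=\ii f(y)$ for small $y>0$, and the second becomes
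\[
w_T(\ii y)=w_{\tilde T}(\ii f(y))\,f'(y).
\]
Both sides are meromorphic near every point of $(0,\infty)$, so the identity holds on the whole half-line.

Whatever the value of $S$, the poles of $w_S$ on the positive imaginary axis are exactly $\ii/2,3\ii/2,\ldots$, because only the term $k=0$ of its defining sum is singular there. Hence $f$ maps $\{\frac12,\frac32,\ldots\}$ onto itself. Since $f$ is increasing, it fixes each of these points. This means that
\[
\E\,e^{(k+1/2)X}=\E\,e^{(k+1/2)\tilde X}\qquad\text{for }k=0,1,2,\ldots
\]
These equations form a Vandermonde system on the union of the two supports, so the distributions coincide.
\end{proof}

\section{Identifying a Channel from Its Polar Code}\label{sec:polar}

\subsection{Review}

In what follows, $N$ and $n$ are powers of two. Let $u_1,\ldots,u_N$ be uniform bits, and send $x^N=u^NG_N$ through $N$ copies of $W$, where $G_N$ is Ar{\i}kan's matrix. The synthesized channel $W_N^{(i)}$ has input $u_i$. Its output consists of $u_1,\ldots,u_{i-1}$ and the $N$ quantum systems. We fix $0<\beta<1/2$ and define, as in Ref.~\cite{WLH13},
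\begin{equation}
\G_N(W)=\G_N(W,\beta)\equiv\bigl\{i:F(W_N^{(i)})<2^{-N^\beta}\bigr\}.
\end{equation}
The polarization theorem \cite{AT09,WG13} states that $|\G_N(W,\beta)|/N\to I(W)$ for every such $\beta$. The construction is recursive \cite{A09,WG13}: up to a relabeling of the output,
\begin{equation}\label{eq:recursion}
W_{nM}^{((j-1)M+i)}=\bigl(W_n^{(j)}\bigr)_M^{(i)},\qquad1\le j\le n,\quad1\le i\le M .
\end{equation}

The first row of $G_N$ is its only row of odd weight, and the last row consists of ones. In particular, exchanging the inputs of $W$ amounts to flipping $u_N$, which changes none of the fidelities. Neither does a unitary or antiunitary map applied to every output. This is why congruent channels have identical good sets.

The following comparison is the idea behind the bounds in Refs.~\cite{HKU09,RSH16}.

\begin{lemma}\label{lem:blocks}
For all $n$ and $j$ we have $|I(W_n^{(j)})-I(V_n^{(j)})|\le n\dist(W,V)$. If $|\G_N(V)\setminus\G_N(W)|=o(N)$, then $I(V_n^{(j)})\le I(W_n^{(j)})$.
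\end{lemma}

\begin{proof}
Let $N=nM$ and $\beta<\beta'<1/2$. For large $M$ we have $M^\beta\le N^\beta\le M^{\beta'}$. Apply the polarization theorem to $W_n^{(j)}$ with both exponents and use (\ref{eq:recursion}). The $j$th block of $M$ consecutive indices then contains $M\,I(W_n^{(j)})+o(M)$ elements of $\G_N(W)$. The same count for $V$ gives both statements.
\end{proof}

We write $I_n(W)\equiv I(W_n^{(1)})$. The first part of the next lemma is the factorization behind the parity tests of Ref.~\cite{WLH13}. The second is a special case of channel duality \cite{RSH16,R18}.

\begin{lemma}\label{lem:ends}
The outputs of $W_n^{(1)}$ are $\rho^{\otimes n}\pm\Delta^{\otimes n}$. Moreover, $I_n(W^\perp)=1-I(W_n^{(n)})$.
\end{lemma}

\begin{proof}
Given $u_1$, the codeword $x$ is uniform among the strings of parity $u_1$. Averaging $\rho_x=\bigotimes_k(\rho+(-1)^{x_k}\Delta)$ over these strings leaves $\rho^{\otimes n}+(-1)^{u_1}\Delta^{\otimes n}$.

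Let $\bar x$ be the complement of $x$. The operator $(\rho^\perp)^{\otimes n}=\bigoplus_x2^{-n}\rho_x$ has the entropy of the joint state of $u_1,\ldots,u_n$ and the channel outputs. The operators $(\rho^\perp)^{\otimes n}\pm(\Delta^\perp)^{\otimes n}$ are direct sums over the unordered pairs $\{x,\bar x\}$. Each block is $2^{-n}T^\dagger T$ with $T=(\sqrt{\rho_x},\ \pm\sqrt{\rho_{\bar x}})$, so its nonzero spectrum is that of $2^{-n}(\rho_x+\rho_{\bar x})$. Specifying $\{x,\bar x\}$ is the same as specifying $u_1,\ldots,u_{n-1}$. Both operators therefore have the entropy of the joint state of $u_1,\ldots,u_{n-1}$ and the outputs. The difference of the two entropies is the conditional entropy of $u_n$, which is $1-I(W_n^{(n)})$.
\end{proof}

\subsection{Noncommuting Channels Have Nonclassical Polar Codes}

By Lemma~\ref{lem:ends}, passing from $W$ to $W_n^{(1)}$ raises $\kappa$ and $\lambda$ to the power $n$ and replaces $\mu_W$ by its $n$-fold convolution. Suppose that $\kappa=\kappa(W)>0$, and let $X_W$ have distribution $\mu_W/\kappa$. Then (\ref{eq:fourier}) gives $B(W_n^{(1)})=\kappa^nJ_n(X_W)$. Lemma~\ref{lem:quadratic} becomes
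\begin{gather}
\frac{\kappa^nJ_n(X_W)}{2\ln2}\le I_n(W)\le\kappa^nJ_n(X_W),\label{eq:rough}\\
0\le\frac{2\ln2\ I_n(W)}{\kappa^n}-J_n(X_W)\le12\left(\frac{\lambda(W)}{\kappa}\right)^{n/2}.\label{eq:fine}
\end{gather}
For a classical channel, $J_n(X_W)=1$. For any other channel, $J_n(X_W)$ has order $n^{-1/2}$ by Lemma~\ref{lem:walk}(a). In both cases
\begin{equation}\label{eq:root}
\lim_{n\to\infty}I_n(W)^{1/n}=\kappa(W),
\end{equation}
and this is trivially true when $\kappa(W)=0$. The factor $n^{-1/2}$ is what distinguishes a quantum channel from a classical one.

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
Since $(2\ln2)^2<2$, the bounds (\ref{eq:rough}) imply that every classical channel satisfies
\begin{equation}\label{eq:witness}
I_{2n}(V)\le2I_n(V)^2 .
\end{equation}
For the noncommuting channel $W$, the ratio $I_{2n}(W)/I_n(W)^2$ grows like $\sqrt n$. Choose $n$ such that $\eta\equiv I_{2n}(W)-2I_n(W)^2>0$. All of these informations lie in $[0,1]$, so (\ref{eq:witness}) and Lemma~\ref{lem:blocks} give
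\[
\eta\le|I_{2n}(W)-I_{2n}(V)|+4\,|I_n(W)-I_n(V)|\le6n\dist(W,V).
\]
We can take $\varepsilon(W)=\eta/(6n)$.

Now suppose that $|\G_N(V)\setminus\G_N(W)|=o(N)$. Then $\dist(W,V)=I(W)-I(V)$, which gives the first bound in (\ref{eq:subcode}). Lemmas~\ref{lem:blocks} and~\ref{lem:ends} also give $I_n(V^\perp)\ge I_n(W^\perp)$ for all $n$. By (\ref{eq:root}) and (\ref{eq:dualconstants}), it follows that $Q(V)\ge Q(W)$. The function $\mathcal E(z)\equiv h_2\bigl((1-\sqrt{1-z^2})/2\bigr)$ is increasing and convex on $[0,1]$ \cite{W98}. With $D$ the bias of $V$, we obtain
\[
1-I(V)=\E\,\mathcal E\bigl(\sqrt{1-D^2}\bigr)\ge\mathcal E(Q(V))\ge\mathcal E(Q(W)).\qedhere
\]
\end{proof}

\subsection{Main Result}

We first collect what can be read from the first synthesized channels.

\begin{proposition}\label{prop:first}
Suppose that $I_n(W)=I_n(V)$ for all powers of two $n$.
\begin{enumerate}
\item[(a)] We have $\kappa(W)=\kappa(V)$, and $W$ is classical if and only if $V$ is.
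\item[(b)] If the channels are classical, then $|D|$ has the same distribution for both.
\item[(c)] If $\lambda(W)<\kappa(W)$ and $\lambda(V)<\kappa(V)$, then $\mu_W=\mu_V$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The two values of $\kappa$ agree by (\ref{eq:root}). If $\kappa=0$, then both channels have $\Delta=0$. Otherwise $I_n/\kappa^n$ tends to zero exactly when the channel is not classical.

(b) Let $m_j$ and $m_j'$ be the moments $\E D^{2j}$ for $W$ and $V$. Both sequences are nonincreasing. The bias of $W_n^{(1)}$ is a product of $n$ independent copies of $D$, so (\ref{eq:series}) gives
\[
\sum_{j\ge1}\frac{m_j^n}{2j(2j-1)}=\sum_{j\ge1}\frac{(m_j')^n}{2j(2j-1)} .
\]
Suppose that the sequences first differ at $j$, say with $m_j>m_j'$. After canceling the earlier terms, the left side is at least $m_j^n/(2j(2j-1))$ and the right side is at most $(m_j')^n\ln2$. This is impossible for large $n$. So all moments agree, and they determine the distribution of the bounded variable $D^2$.

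(c) If the channels are classical, then both measures equal $\kappa\delta_0$. Otherwise (\ref{eq:fine}) shows that $J_n(X_W)-J_n(X_V)$ is exponentially small in $n$, and Lemma~\ref{lem:walk}(b) applies.
\end{proof}

If $\dist(W,V)=0$, then Lemmas~\ref{lem:blocks} and~\ref{lem:ends} show that Proposition~\ref{prop:first} applies both to the pair $W,V$ and to the pair $W^\perp,V^\perp$. Parts (a) and (b) for the first pair prove Theorem~\ref{thm:main}(i).

\begin{proof}[Proof of Theorem~\ref{thm:petz}]
We show that
\begin{equation}\label{eq:dualequal}
\dist(W,V)=0\quad\Longrightarrow\quad\mu_{W^\perp}=\mu_{V^\perp}.
\end{equation}
Either both channels are classical or neither is. For a classical channel, (\ref{eq:dualspectrum}) is the average of the measures that put mass $\frac12\sqrt{1-D^2}$ at each of $\pm\ln\frac{1+D}{1-D}$. It depends only on the distribution of $|D|$, so Proposition~\ref{prop:first}(b) gives (\ref{eq:dualequal}). If neither channel is classical, then Lemma~\ref{lem:gap} allows us to apply Proposition~\ref{prop:first}(c) to the duals. The theorem follows from the identity
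\[
2\int e^{(z-1/2)x}\,d\mu_{W^\perp}(x)=\Tr\rho_0^z\rho_1^{1-z}+\Tr\rho_0^{1-z}\rho_1^z .\qedhere
\]
\end{proof}

We now reconstruct the states. Let $d\ge3$, and for a $d\times d$ unitary matrix put
\[
P_{ik,jl}(U)\equiv U_{ij}\overline{U_{kj}}\,U_{kl}\overline{U_{il}},\qquad
\Phi_U(a,b)\equiv\sum_{i,k,j,l}a_ia_kb_jb_l\,P_{ik,jl}(U).
\]
The products $P_{ik,jl}$ do not depend on the phases of the eigenvectors, and $\Phi_U(a,b)=\Tr\rho_0\rho_1\rho_0\rho_1$. We call a pair of invertible states on $\mathbb C^d$ \emph{generic} if it has the following properties.
\begin{enumerate}
\item[(G1)] The $2d$ numbers $\ln a_i,\ln b_j$ are linearly independent over $\mathbb Q$, and $\sum_ia_i^{-1}\ne\sum_jb_j^{-1}$.
\item[(G2)] The $d$ numbers $\ln g_i$ are linearly independent over $\mathbb Q$, all $\Delta_{ij}$ with $i\ne j$ are nonzero, and $\sum_ig_i^2\ne\sum_ig_i^{-2}\big/\bigl(\sum_ig_i^{-1}\bigr)^2$.
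\item[(G3)] No $P_{ik,jl}(U)$ with $i\ne k$ and $j\ne l$ is real. In particular, $U$ has no zero entry.
\item[(G4)] If a unitary $U'$ has $|U'_{ij}|=|U_{ij}|$ for all $i,j$ and $\Phi_{U'}(a,b)=\Phi_U(a,b)$, then $\operatorname{Re}P_{ik,jl}(U')=\operatorname{Re}P_{ik,jl}(U)$ for all indices.
\end{enumerate}
Appendix~\ref{app:generic} shows that almost every pair is generic.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
Let the outputs of $W$ be generic. Primes denote the data of $V$.

\emph{The eigenvalues of the two states.} By (G1) and (G3), the measure $\mu_{W^\perp}$ has the $2d^2$ distinct atoms $\pm\ln(a_i/b_j)$. By (\ref{eq:dualequal}), so does $\mu_{V^\perp}$. This is the largest number of atoms that (\ref{eq:dualspectrum}) allows in dimension $d$. Hence both outputs of $V$ are invertible, and there is a bijection $(k,l)\mapsto(i,j)$ such that
\[
\ln(a_k'/b_l')=\pm\ln(a_i/b_j).
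\]
View it as a bijection of the edges of the complete bipartite graph $K_{d,d}$. On each side, the $d^2$ numbers span a rational vector space of dimension $2d-1$, which is the rank of the signed incidence matrix of $K_{d,d}$. So on each side a set of these numbers is linearly independent exactly when the corresponding edges contain no cycle. The bijection therefore preserves cycles in both directions.

Whitney's theorem \cite{Wh33} states that such a bijection between the edges of two simple $3$-connected graphs is induced by a graph isomorphism. The graph $K_{d,d}$ is $3$-connected for $d\ge3$. After reordering the eigenvalues of $V$ and possibly exchanging its inputs, we thus have $\ln(a_i'/b_j')=\epsilon_{ij}\ln(a_i/b_j)$ with $\epsilon_{ij}=\pm1$.

The alternating sum of the left side around any $4$-cycle vanishes. By (G1), the four signs on that cycle agree, and so all signs agree. If they are $-1$, then $a_i'=C/a_i$ and $b_j'=C/b_j$ with a common constant $C$. Normalization then contradicts the second part of (G1). So the signs are $+1$, and normalization gives $a'=a$ and $b'=b$. The masses of the atoms now give $|U_{ij}'|=|U_{ij}|$. In particular, $\Tr\rho_0^p\rho_1^q$ is the same for both channels for all $p$ and $q$.

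\emph{The eigenvalues of the average state.} Both channels have invertible, noncommuting outputs. Lemma~\ref{lem:gap} and Proposition~\ref{prop:first}(c) give $\mu_W=\mu_V$. By (G2) and a count of the nonzero atoms, the numbers $\ln(g_k'/g_l')$ with $k\ne l$ are exactly the $d(d-1)$ distinct numbers $\ln(g_i/g_j)$ with $i\ne j$.

For $k\ge2$ write $\ln(g_k'/g_1')=\ln(g_{i_k}/g_{j_k})$. The difference of any two of these is again of the form $\ln(g_i/g_j)$. By linear independence, any two of the pairs $(i_k,j_k)$ agree in their first or their second coordinate. Hence all of them have the same first coordinate, or all have the same second coordinate. After reordering, $g'$ is therefore proportional to $(g_i^{-1})_i$ or to $(g_i)_i$. The first step showed that $\Tr\rho^2$ is the same for both channels, so the last part of (G2) excludes the former. Thus $g'=g$.

\emph{The phases.} It follows that $\Tr(\rho_0+\rho_1)^4$ is the same for both channels. Apart from $2\Tr\rho_0\rho_1\rho_0\rho_1$, every term in its expansion has the form $\Tr\rho_0^p\rho_1^q$. Hence $\Phi_{U'}(a,b)=\Phi_U(a,b)$, and (G4) applies.

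Choose the phases of the eigenvectors so that $U$ and $U'$ have positive first rows and first columns. Let $\theta_{ij}$ and $\theta_{ij}'$ be the arguments of the remaining entries. The real part of $P_{1i,1j}$ gives $\theta_{ij}'=\pm\theta_{ij}$ modulo $2\pi$, and (G3) gives $\sin\theta_{ij}\ne0$. The real part of $P_{1i,jl}$ gives
\[
\cos(\theta_{ij}'-\theta_{il}')=\cos(\theta_{ij}-\theta_{il}),
\]
which forces the signs in row $i$ to agree. In the same way, $P_{ik,1j}$ forces the signs in column $j$ to agree. So $U'=U$ or $U'=\overline U$, and $V$ is congruent to $W$.
\end{proof}

\section{The Pure-Loss Bosonic Channel}\label{sec:bosonic}

With binary phase-shift keying (BPSK) at received mean photon number $E>0$, the pure-loss channel produces two pure states with overlap $c=e^{-2E}$. They span a two-dimensional space, so our results apply. We first show that the code of a pure-state channel identifies it among channels of all finite dimensions.

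\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
For any channel, in the basis formed by the vectors $e_i$ and $f_j$ in the two summands of (\ref{eq:dual}),
\begin{equation}\label{eq:dualbias}
(\rho^\perp)^{-1/2}\Delta^\perp(\rho^\perp)^{-1/2}=\begin{pmatrix}0&U\\U^\dagger&0\end{pmatrix}.
\end{equation}
For $W$, we may take $U$ to be the number $c=\langle\psi_0|\psi_1\rangle\in(0,1)$. So $W^\perp$ is classical and $|D|=c$ with probability one. By Proposition~\ref{prop:first}, the same is true of $V^\perp$.

Let $a_i,b_j,e_i,f_j,U$ now refer to $V$. The square of (\ref{eq:dualbias}) is $c^2$ times the identity, so $U/c$ is unitary. Since $V^\perp$ is classical, (\ref{eq:dualspectrum}) shows that $U_{ij}=0$ unless $a_i=b_j$. The vectors $\hat f_i\equiv c^{-1}\sum_j\overline{U_{ij}}f_j$ are therefore an orthonormal eigenbasis for the support of the second output, with eigenvalues $a_i$. They satisfy $\langle e_k|\hat f_i\rangle=c\,\delta_{ki}$. Consequently $e_i\mapsto\psi_0\otimes|i\rangle$ and $\hat f_i\mapsto\psi_1\otimes|i\rangle$ define an isometry on the span of the two supports. It has the required property, with $\omega=\sum_ia_i|i\rangle\langle i|$.
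\end{proof}

We next ask how large a classical polar code fits inside the BPSK code. Let $R_{\rm cl}(E)$ be the supremum of $I(V)$ over classical channels with $|\G_N(V)\setminus\G_N(W)|=o(N)$. The Holevo rate and the rate of the Helstrom receiver are
\[
\chi(E)=h_2\!\left(\frac{1-e^{-2E}}2\right),\qquad I_{\rm Hel}(E)=1-h_2\!\left(\frac{1-\sqrt{1-e^{-4E}}}2\right).
\]
The inclusion of Ref.~\cite{WLH13} places $R_{\rm cl}(E)$ between these two rates.

\begin{proposition}
For every $E>0$,
\[
I_{\rm Hel}(E)<1-e^{-4E}\le R_{\rm cl}(E)\le I_{\rm Hel}(2E)\qquad\text{and}\qquad R_{\rm cl}(E)<\chi(E).
\]
\end{proposition}

\begin{proof}
The two upper bounds are Theorem~\ref{thm:classical} with $Q=c^2=e^{-4E}$. The first inequality follows from (\ref{eq:series}) with $D^2=1-e^{-4E}$.

For the remaining bound we use the combining rules of Ref.~\cite{R17}. For two pure-state channels with overlaps $c_1$ and $c_2$, the better synthesized channel is a pure-state channel with overlap $c_1c_2$. The worse one is a flagged mixture of pure-state channels with overlaps $|c_1\pm c_2|/(1\pm c_1c_2)$ and probabilities $(1\pm c_1c_2)/2$. Hence every $W_N^{(i)}$ is a flagged mixture of pure-state channels. For such a mixture $F$ is the mean overlap and $Q$ is the mean squared overlap, so $F\le\sqrt Q$.

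For the worse channel, these rules give
\[
1-Q=\frac{(1-c_1^2)(1-c_2^2)}{1-c_1^2c_2^2}\ge(1-c_1^2)(1-c_2^2),
\]
where the fraction is read as zero if $c_1=c_2=1$. After averaging over the flags, one polarization step therefore takes $Q$ to $Q^2$ and to a value at most $2Q-Q^2$. The erasure channel $V$ with erasure probability $c^2$ obeys this recursion with equality. Thus $F(W_N^{(i)})^2\le Q(W_N^{(i)})\le F(V_N^{(i)})$.

For $\beta<\beta'<1/2$ and large $N$, it follows that $\G_N(V,\beta')\subseteq\G_N(W,\beta)$. The set $\G_N(V,\beta')$ omits only $o(N)$ elements of $\G_N(V,\beta)$, and $I(V)=1-e^{-4E}$.
\end{proof}

Classical channels that do not come from measurements thus give larger subcodes, but the gain is worth at most a factor of two in photon number. As $E\to0$, such a subcode covers at most a fraction $(4+o(1))/\ln(1/E)$ of the information bits.

\section{Qubit Outputs}\label{sec:qubit}

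In dimension two, no genericity assumption is needed.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Suppose first that $W$ is classical. By part (i), $V$ is classical with the same distribution of $|D|$. For a classical qubit channel with distinct outputs, the bias takes one positive and one negative value. These values determine their probabilities, because $\E D=0$. The distribution of $|D|$ gives the two magnitudes, and exchanging the inputs changes which of them has the positive sign. So $V$ is congruent to $W$.

Otherwise neither channel is classical. Each output then has two distinct eigenvalues, and no overlap between the two eigenbases vanishes. By (\ref{eq:dualequal}), it is enough to recover such a channel from $\mu_{W^\perp}$.

With $\Pi_x$ the support projector of $\rho_x$, we have
\[
\int e^{x/2}\,d\mu_{W^\perp}(x)=\tfrac12(\Tr\rho_0\Pi_1+\Tr\rho_1\Pi_0).
\]
For noncommuting qubit states, this equals one exactly when both are invertible. If both states are pure, the only atom is at zero. If exactly one is pure, the atoms are plus and minus the logarithms of the eigenvalues of the other, and these are nonzero. So the measure distinguishes the three cases, and it gives the eigenvalues in the last two.

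If both states are invertible, write their eigenvalues as $e^{\pm s}/(2\cosh s)$ and $e^{\pm t}/(2\cosh t)$. After exchanging inputs we may assume that $0<s\le t$. Put $r=\ln\cosh t-\ln\cosh s$, which lies in $[0,t-s]$. The absolute values of the atoms are the numbers $t\pm s\pm r$. The largest is $t+s+r$ and the smallest is $t-s-r$. Their sum determines $t$. Their difference then determines $s-\ln\cosh s$, which is strictly increasing in $s$.

In all three cases we now know the eigenvalues $a_1>a_2\ge0$ and $b_1>b_2\ge0$, up to exchanging the inputs. The total mass $Q(W)$ is an affine function of $|U_{11}|^2$ with nonzero slope $(\sqrt{a_1}-\sqrt{a_2})(\sqrt{b_1}-\sqrt{b_2})$. It therefore determines the angle between the two Bloch vectors, and hence the pair of states up to a unitary.
\end{proof}

\section{Conclusion}

The classical polar codes found inside a cq polar code in Ref.~\cite{WLH13} can be enlarged in some cases, but no classical channel reproduces the whole code unless the output states commute. The good indices determine a classical or pure-state channel among all finite-dimensional channels, in the sense of Theorem~\ref{thm:main}. Among channels of the same dimension, they determine every qubit channel with distinct outputs and almost every higher-dimensional channel. For code design, two channels with equal rate $I$ share asymptotically at most a fraction $I-\frac12\dist(W,V)$ of good indices. So whenever Theorem~\ref{thm:main} separates them, a code restricted to indices that are good for both must lose rate.

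We have not proved uniqueness for every channel. For $d\ge3$, it remains open whether the exceptional set in Theorem~\ref{thm:main}(iv) contains essentially different channels with the same code. It is also open whether a generic channel can share its code with an essentially different channel of larger dimension. Our argument uses just two of the $n$ synthesized channels at each length $n$, and the others may help with both questions. Finally, the constant $\varepsilon(W)$ obtained here can be very small, and it would be useful to know the true distance from a cq polar code to the nearest classical one.

\appendix

\section{Almost Every Pair of States Is Generic}\label{app:generic}

Fix $d\ge3$. Under Lebesgue measure on pairs of states, the spectra $a$ and $b$ have densities on the probability simplex, and $U$ can be taken to be an independent Haar-distributed unitary. We repeatedly use the fact that a real-analytic function on a connected manifold is either identically zero or nonzero almost everywhere.

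\subsection{Conditions (G1)--(G3)}

A nontrivial rational relation among the logarithms of the eigenvalues does not hold identically. To see this, let one eigenvalue with a nonzero coefficient tend to zero while the others stay bounded away from zero. There are only countably many such relations. The equation $\sum_ia_i^{-1}=\sum_jb_j^{-1}$ is not an identity either, so (G1) holds almost everywhere.

For (G2), use $(\rho,\Delta)$ as linear coordinates. The logarithms of the $g_i$ are independent almost everywhere by the same argument. For a fixed $\rho$ with simple spectrum, each equation $\Delta_{ij}=0$ defines a proper subspace. For the last condition, let $g_1\to0$ and let the other eigenvalues tend to $1/(d-1)$. The two sides tend to $1/(d-1)$ and $1$, which differ.

For (G3), the Fourier matrix has $P_{12,12}=d^{-2}e^{2\pi\ii/d}$, which is not real. Permuting its rows and columns shows that no $\operatorname{Im}P_{ik,jl}$ with $i\ne k$ and $j\ne l$ vanishes identically.

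\subsection{Condition (G4)}

Consider the map $M:U\mapsto(|U_{ij}|^2)_{ij}$ from the unitary group to the affine space of real matrices with unit row and column sums. That space has dimension $(d-1)^2$. Karabegov \cite{K08} proved that $M$ is a submersion almost everywhere, and we include a short verification.

It suffices to find one point where the derivative has full rank. Take the unitary $U_{ij}=\delta_{ij}+z$ with $z=(\ii-1)/d$. A vector in the kernel of the derivative has entries $\ii\theta_{ij}U_{ij}$ with $\theta_{ij}$ real, and it is tangent to the unitary group when
\[
\sum_j(\theta_{ij}-\theta_{kj})U_{ij}\overline{U_{kj}}=0\qquad\text{for all }i\ne k .
\]
The solutions of the form $\theta_{ij}=\xi_i+\zeta_j$ make up a space of dimension $2d-1$. By subtracting one of them, we may assume that all $\theta_{ii}=0$. With $r_i=\sum_j\theta_{ij}$, the equation becomes
\[
\theta_{ik}z-\theta_{ki}\bar z+|z|^2(r_i-r_k)=0 .
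\]
Its imaginary part gives $\theta_{ki}=-\theta_{ik}$. Its real part then gives $\theta_{ik}=|z|^2(r_k-r_i)/(2\operatorname{Re}z)$, which is again of the form $\xi_i+\zeta_k$. The kernel thus has dimension $2d-1$, and the rank is $(d-1)^2$.

By Sard's theorem, the critical values of $M$ form a null set. Its preimage is also null, because $M$ is a submersion almost everywhere. So almost every $U$ has no zero entry and lies in a fiber that is a compact manifold of dimension $2d-1$. Multiplying rows and columns by phases partitions this fiber into orbits of dimension $2d-1$. Each orbit is open in the fiber, so there are finitely many.

Fix such a $U$. The polynomial $\Phi_{U'}$ depends only on the orbit of $U'$, so only finitely many polynomials $\Phi_{U'}-\Phi_U$ arise from the fiber. They are homogeneous in $a$ and in $b$. Hence those that are not the zero polynomial are nonzero for almost every pair of probability vectors $(a,b)$. For such $(a,b)$, the hypothesis of (G4) implies that $\Phi_{U'}=\Phi_U$ as polynomials.

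For $i\ne k$ and $j\ne l$, the coefficient of $a_ia_kb_jb_l$ in $\Phi_U$ is $4\operatorname{Re}P_{ik,jl}(U)$. The remaining $P_{ik,jl}$ depend only on the moduli of the entries. This gives the conclusion of (G4). The set where (G4) fails is semialgebraic and therefore measurable, so Fubini's theorem shows that it has measure zero.

\end{document}
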